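# A Critical Sparsity Level for the Relaxed Variable Splitting Method on Deep No-Overlap Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed variable splitting method (RVSM) sparsifies a neural network during training by coupling gradient descent with thresholding. On a no-overlap network with one hidden layer, it is known to behave alike under $\ell_1$, $\ell_0$ and transformed-$\ell_1$ penalties. We ask how it distributes sparsity among the layers of a deep no-overlap ReLU network with random ground truth filters. Under $\ell_0$ there is a sharp transition at sparsity $82.9\%$, and the failure lies on the side of mild pruning. Started at the ground truth with a threshold that removes more than $82.9\%$ of the weights, RVSM prunes all layers evenly. With any lower threshold and at least three layers, it ends up erasing at least two thirds of the layers completely, while the training loss stays near zero. Under $\ell_1$ and transformed-$\ell_1$, the layers are pruned evenly at every level.

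**Keywords:** sparsification, layer collapse, non-convex optimization

## 1 Introduction

Deep neural networks carry many redundant weights, and removing those of small magnitude often costs little accuracy (Han et al., 2015 [1]). Dinh & Xin (2018) proposed to do this during training by the Relaxed Variable Splitting Method [2]. It maintains dense weights $w$ and a thresholded copy $u$, which is the sparse network delivered at the end. Their analysis covers the one-layer no-overlap model of Brutzkus & Globerson (2017) [3], with parallel conclusions for the $\ell_1$, $\ell_0$ and transformed-$\ell_1$ (T$\ell_1$) penalties. They attribute the method's success on deeper networks to the layers being sparsified independently, and suggest that $\ell_0$ alone is enough in practice.

*Are the layers really sparsified independently?* A ReLU network is unchanged when one layer is multiplied by a positive constant and another is divided by it. The loss does not resist this motion, but the motion changes which weights fall below the threshold.

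Our contribution: we show that an arbitrarily weak penalty couples the layers through this symmetry, and we determine the outcome. Under $\ell_0$, even pruning is stable above the sparsity level $s_c\approx82.9\%$. Below $s_c$, at depth three or more, a few layers grow at the expense of the others until the sparse network is identically zero. The $\ell_1$ and T$\ell_1$ penalties have no such transition.

Section 2 reviews earlier work and Section 3 sets up the model. The results are stated in Section 4 and proved in Section 5. Section 6 gives numerical values.

## 2 Related Work

Dinh & Xin extended their one-layer analysis to binarized activations [4]. Xue & Xin applied RVSM to multi-layer networks and gave the equilibrium equations for the three penalties [5]. Under $\ell_0$, RVSM decays only the weights below the threshold. Tessier et al. studied a similar rule experimentally, with a threshold set by a quantile [6].

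Du, Hu & Lee proved that gradient flow conserves the differences between squared layer norms [7]. Kunin et al. described how weight decay and finite steps modify such laws [8]. Identity (4) below is an instance of their calculation.

The loss of a whole layer in pruning is called layer collapse. Tanaka et al. explained it for one-shot pruning by a conservation law, and showed how iterative pruning can avoid it [9]. Hayou et al. bounded the critical sparsity at which it occurs in pruning at initialization [10]. In both works, collapse happens *above* a critical sparsity. The collapse found here happens *below* one, among layers of equal size and distribution, and it is produced by training. We know of no earlier result of this kind.

## 3 Preliminaries

### 3.1 The Deep No-Overlap Network

Fix $L\ge2$, $k\ge1$ and $\alpha\in[0,1)$, and let $\sigma(z)=\max(z,\alpha z)$. The case $\alpha=0$ is the ReLU. The weights are $w=(w_1,\dots,w_L)$ with $w_l\in\mathbb R^d$, and the input $\mathbf x\in\mathbb R^{kd^L}$ is standard Gaussian.

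Layer $l$ cuts its input into disjoint patches of length $d$ and applies the filter $w_l$ and then $\sigma$ to each. A unit of layer $l$ thus computes
$$Y_l=\sum_{i=1}^d w_{l,i}X_{l-1}^{(i)},\qquad X_l=\sigma(Y_l),$$
where the $X^{(i)}_{l-1}$ are independent copies of $X_{l-1}$, and $X_0$ is standard Gaussian. The output $N(\mathbf x;w)$ is the average of the $k$ units of layer $L$. Taking $L=1$ and $\alpha=0$ would give the network of [2, 3].

The ground truth filters $w_l^*$ are independent and uniform on the unit sphere, and
$$f(w)=\mathbb E_{\mathbf x}\big[(N(\mathbf x;w)-N(\mathbf x;w^*))^2\big].$$
By homogeneity,
$$f(c_1w_1,\dots,c_Lw_L)=f(w)\quad\text{if } c_l>0,\ \textstyle\prod_l c_l=1.\tag{1}$$
Put $\hat w_l=w_l/\|w_l\|$ and $\rho=\prod_l\|w_l\|$. We measure the distance to the ground truth, modulo (1), by
$$\operatorname{dist}(w)=|\rho-1|+\sum_l\|\hat w_l-w_l^*\|.$$

Let $Z$ be standard Gaussian and $s(x)=\mathbb P(|Z|\le x)$. For a unit vector $v\in\mathbb R^d$, let
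$$F_v(x)=\tfrac1d\#\{i:\sqrt d\,|v_i|\le x\},\qquad K(v)=\sup_{x\ge0}|F_v(x)-s(x)|.$$
The *sparsity* of a vector is its fraction of zero entries.

### 3.2 The Relaxed Variable Splitting Method

The Lagrangian is $\mathcal L_\beta(w,u)=f(w)+\lambda P(u)+\frac\beta2\|w-u\|^2$. With the order of updates used in the proofs of [2], RVSM reads
$$u^t\in\arg\min_u\mathcal L_\beta(w^t,u),\qquad w^{t+1}=w^t-\eta_t\nabla f(w^t)-\eta_t\beta(w^t-u^t).\tag{2}$$

Fix $\kappa>0$. We choose $\lambda$ so that $u_i=0$ exactly when $|w_i|\le\tau:=\kappa/\sqrt d$.

- For $\ell_0$, take $\lambda=\beta\tau^2/2$, with ties resolved to zero. Surviving entries are unchanged.
- For $\ell_1$, take $\lambda=\beta\tau$. Surviving entries shrink by $\tau$.
- For T$\ell_1$, $P(u)=\sum_i(a+1)|u_i|/(a+|u_i|)$ with fixed $a>0$. Take $\lambda=\beta\tau a/(a+1)$. For large $d$ we have $2\tau<a$, so the problem in $u$ is strictly convex. Surviving entries shrink by $\tau a^2/(a+|u_i|)^2$, which lies between $\tau(1-2|w_i|/a)$ and $\tau$.

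As is usual in pruning, we start from a trained network. Fix scales $r_l>0$ with $\prod_l r_l=1$. The point $(r_1w_1^*,\dots,r_Lw_L^*)$ has zero loss, and thresholding gives its $l$-th layer sparsity close to $s(\kappa/r_l)$.

Given $w^*$, we say that **small runs** have a property if there are $\beta_0,\eta>0$ and a neighborhood $U$ of this point such that every run of (2) with
$$0<\beta\le\beta_0,\qquad w^0\in U,\qquad 0<\eta_t\le\eta\min_l\|w^t_l\|^2\tag{3}$$
is well defined and has the property. The last condition is the usual bound by the inverse curvature, since the curvature in layer $l$ scales as $\|w_l\|^{-2}$. We write
$$h_t=2\beta\eta_t,\qquad H_t=\sum_{i<t}h_i,\qquad \xi_t=\|w^{t+1}-w^t\|^2,$$
and call $H_t$ the elapsed time.

### 3.3 Comparison with Weight Decay

Let $q_l=\|w_l\|^2$ and $m_l=\langle w_l-u_l,w_l\rangle$. Differentiating (1) shows that $\langle\nabla_{w_l}f,w_l\rangle$ does not depend on $l$. Hence
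$$q_l^{t+1}=q_l^t+c_t-h_tm_l^t+\|w_l^{t+1}-w_l^t\|^2,\tag{4}$$
with $c_t$ common to all layers.

Weight decay corresponds to $u=0$ and $m_l=q_l$, so larger layers decay faster and the norms equalize. Under $\ell_0$, $m_l$ is the squared norm of the pruned entries. A larger layer has fewer of these, and so it can decay more slowly.

## 4 Main Results

The critical level comes from the following function, which describes the pruned mass of a Gaussian layer.

**Lemma 1.** *Let $M(x)=x^{-2}\,\mathbb E[Z^2;|Z|\le x]$. There is $x_c\in(1.368,1.369)$ such that $M'>0$ on $[0,x_c)$ and $M'<0$ on $(x_c,\infty)$. Moreover,*
$$0<x\le y\ \text{ and }\ xy^2\le x_c^3\quad\Longrightarrow\quad M(x)\le M(y).\tag{5}$$

We put $s_c=s(x_c)\approx0.829$. Probabilities below refer to $w^*$, and all parameters other than $d$ are fixed.

**Theorem 1 (Collapse).** *Suppose that:*

*(i) the penalty is $\ell_0$ and $L\ge3$;*

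*(ii) $\kappa<x_c$;*

*(iii) either $r=(1,\dots,1)$, or $\max_l r_l$ is attained by at most $L/3$ layers.*

*Then, with probability tending to one as $d\to\infty$, small runs satisfy:*

*(a) $\mathcal L_\beta(w^t,u^t)$ is non-increasing, and $f(w^t)\le f(w^0)+\frac\beta2\|w^0\|^2$ for all $t$;*

*(b) whenever $H_t\ge(\log d)^{2L}$, at least $2L/3$ of the filters $u_l^t$ are zero. In particular, $N(\cdot\,;u^t)\equiv0$.*

Condition (iii) covers the ground truth itself and almost every rescaling of it.

**Theorem 2 (Balance).** *Suppose that the penalty is $\ell_0$ and $\kappa/r_l>x_c$ for all $l$, or that it is $\ell_1$ or T$\ell_1$ with arbitrary $\kappa$ and $r$. For every $\epsilon>0$ there is $T$, independent of $d$, such that with probability tending to one, small runs satisfy (a) and*
$$\|w_l^t-w_l^*\|\le\epsilon,\qquad|\operatorname{sparsity}(u_l^t)-s(\kappa)|\le\epsilon$$
*for all $l$, whenever $H_t\ge T$.*

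For $r=(1,\dots,1)$, the two theorems show that $s_c$ is the exact transition point at every depth $L\ge3$.

The stated times are reached. Under $\ell_0$ we have $0\le m_l\le\kappa^2$, so (4) and Lemma 3 below give $\max_l q_l^t\le C(1+H_t)$ and $\min_l q_l^t\ge c(1+H_t)^{1-L}$. In Theorem 2 the norms stay bounded above and below. Hence the largest steps allowed by (3) give $H_t\to\infty$, and a small constant step satisfies (3) up to any prescribed time.

The proofs have three steps. First, descent of the Lagrangian keeps $w^t$ near the rescalings of $w^*$, so every layer keeps a Gaussian histogram and $\prod_lq_l\approx1$. Next, (4) becomes an approximately closed system for the norms, driven by $M$. Finally, we follow the gaps between the sorted norms. Inequality (5) shows that a gap, once open, keeps widening even after the smaller layer has passed sparsity $s_c$.

In Theorems 1 and 2, $\beta_0$ may depend on $w^*$. For leaky ReLU, the transition also occurs with $\beta$ independent of the dimension.

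**Theorem 3.** *Let $\alpha>0$ and $\epsilon>0$. There are $\beta_0$ and $T$, independent of $d$ and $w^*$, such that for large $d$, with probability at least $1-\epsilon$, small runs with this $\beta_0$ satisfy the following whenever $H_t\ge T$:*

*(a) under the hypotheses of Theorem 2, its conclusion holds;*

*(b) under the hypotheses of Theorem 1 with $r\ne(1,\dots,1)$, at least $2L/3$ of the $u_l^t$ have sparsity at least $1-\epsilon$, and $\operatorname{Var}N(\mathbf x;u^t)\le\epsilon$.*

Even pruning below $s_c$ also fails with two layers.

**Corollary 1.** *Let the penalty be $\ell_0$, with $L=2$, $\kappa<x_c$ and $r_1\ne r_2$. For every $\epsilon>0$ there is $T$ such that, with probability tending to one, small runs have a layer of sparsity at least $s(x_c^3/\kappa^2)-\epsilon$ whenever $H_t\ge T$.*

The instability itself depends neither on the architecture nor on the data.

**Corollary 2.** *Let $f$ be any loss that is invariant under $(w_1,w_2)\mapsto(e^yw_1,e^{-y}w_2)$, for two blocks of weights $w_l\in\mathbb R^{d_l}$. Use the $\ell_0$ penalty with any threshold $\tau$. For every $\epsilon>0$ there is $c=c(\epsilon)>0$ such that, if*
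$$K(\hat w_l)\le c,\qquad \epsilon\le\tau\sqrt{d_l}/\|w_l\|\le x_c-\epsilon\qquad(l=1,2),$$
*then one of the rescalings $y=\pm\epsilon/2$ lowers $\min_u\mathcal L_\beta$ by at least $c\lambda(d_1+d_2)$.*

## 5 Proof of Main Results

We first state the lemmas. Let $\Omega$ be the set of $w$ with no zero entry if $\alpha=0$, and with no zero filter if $\alpha>0$. Except in Lemmas 2 and 3, constants $c,C$ do not depend on $d$.

**Lemma 2 (Quadratic bound).** *The loss $f$ is differentiable on $\Omega$. For each compact $\mathcal K\subset\Omega$ there is $\Lambda$ such that, for $w\in\mathcal K$ and $\|z\|\le1/\Lambda$,*
$$\|\nabla f(w)\|\le\Lambda,\qquad|f(w+z)-f(w)-\langle\nabla f(w),z\rangle|\le\Lambda\|z\|^2.$$

**Lemma 3 (Descent and tracking).** *Suppose that $w^*$ has no zero entry and each $w_l^*$ has a positive entry. For every $\zeta>0$, small runs satisfy conclusion (a) of Theorem 1, $\sum_t\xi_t\le\zeta$, and $h_t,\operatorname{dist}(w^t)\le\zeta$ for all $t$.*

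**Lemma 4 (Identifiability uniformly in $d$).** *Let $\alpha>0$. Consider a sequence of ground truths with $d\to\infty$, $\max_l\|w_l^*\|_\infty\to0$ and $|\sum_iw^*_{l,i}|\le B$. If weights $w\in\Omega$ satisfy $f(w)\to0$ along this sequence, then $\operatorname{dist}(w)\to0$.*

Let $p_1\ge\dots\ge p_L$ be the numbers $q_l$ in decreasing order. Define
$$m(q)=\kappa^2M(\kappa/\sqrt q)\ \text{ for }\ell_0,\qquad m(q)=\mathbb E\min(qZ^2,\kappa\sqrt q\,|Z|)\ \text{ for }\ell_1\text{ and T}\ell_1.$$
In both cases $m(q)/q$ is non-increasing and tends to $1$ as $q\to0$.

Call a run **$\delta$-accurate below $Q$** if the following two conditions hold.

- We have $\sum_t\xi_t\le\delta$, and $h_t\le\delta$ and $|\prod_ip_i^t-1|\le\delta$ for all $t$.
- Whenever $p_1^t\le Q$, every gap $D=p_i-p_{i'}$ satisfies
$$|D^{t+1}-D^t|\le\delta,\qquad\big|D^{t+1}-D^t+h_t\big(m(p_i^t)-m(p_{i'}^t)\big)\big|\le\delta h_t+\xi_t.\tag{6}$$

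For $Q=\infty$ we simply say $\delta$-accurate.

**Lemma 5 (Dynamics of the norms).** *Suppose that $\sum_t\xi_t$ and all of $h_t$, $|\rho(w^t)-1|$, $K(\hat w_l^t)$ are at most $\zeta\le1$. Under $\ell_0$ the run is $C\zeta$-accurate. Under $\ell_1$ and T$\ell_1$ it is $C_Q(\sqrt\zeta+d^{-1/2})$-accurate below each finite $Q$.*

**Lemma 6 (Drift).** *Let $v>0$ and $\sum_t\xi_t\le\delta$. Suppose that for $t_0\le t<t_1$ we have $|D^{t+1}-D^t|\le\delta$, and that $D^{t+1}\le D^t-vh_t+\xi_t$ whenever $D^t\in[b_1,b_2]$. If $\max(D^{t_0},b_1)+2\delta\le b_2$, then*
$$D^t\le\max\big(D^{t_0}-v(H_t-H_{t_0}),\,b_1\big)+2\delta\qquad(t_0\le t\le t_1).$$
*Both $t_1$ and $b_2$ may be infinite.*

**Lemma 7 (Collapse of the norms).** *Assume (i) and (ii) of Theorem 1, and put $j=\lfloor L/3\rfloor+1$. There are $\epsilon_0,C_0>0$, depending only on $L$, $\kappa$ and an upper bound for $p_1^0$, with the following property. If $\epsilon\le\epsilon_0$, $\delta\le\epsilon^L$, the run is $\delta$-accurate and $p_1^0-p_j^0\ge C_0\delta$, then*
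$$p_j^t\le\epsilon\quad\text{whenever}\quad H_t\ge C_0\big(\epsilon^{-3(L-1)/2}+\log(1/\delta)\big).$$

### 5.1 Proof of Lemma 1

Let $G(x)=x^2M(x)=\sqrt{2/\pi}\int_0^xz^2e^{-z^2/2}dz$. Differentiation verifies that
$$G(x)=\sqrt{2/\pi}\;x^3e^{-x^2/2}A(x^2),\qquad A(z)=\sum_{n\ge0}\frac{z^n}{(2n+3)!!}=\frac13+\frac z{15}+\frac{z^2}{105}+\cdots.$$
All numerical bounds below follow from this series. We have $M'(0)=\sqrt{2/\pi}/3$ and
$$\frac{xM'(x)}{M(x)}=\frac1{A(x^2)}-2.$$
Since $A$ increases and $A(1.368^2)<\frac12<A(1.369^2)$, the first claim holds with $A(x_c^2)=\frac12$. Note that $2.56<x_c^3<2.566$.

If $y\le x_c$, (5) follows by monotonicity. If $y>x_c$, then $x\le x_c^3/y^2<x_c$, so it suffices to treat $x=x_c^3/y^2$.

*Case 1: $x_c\le y\le1.8$.* By Cauchy–Schwarz,
$$y\frac{d}{dy}\log\frac{M(y)}{M(x)}=\frac1{A(y^2)}+\frac2{A(x^2)}-6\ \ge\ \frac9{A(y^2)+2A(x_c^6/y^4)}-6.$$
The last denominator is convex in $y$, because $A$ has positive coefficients. It equals $3/2$ at $y=x_c$. At $y=1.8$ it is less than $A(3.24)+2A(0.63)<0.70+0.76<3/2$. So the derivative is non-negative on the whole interval. The ratio equals $1$ at $y=x_c$, which proves this case.

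*Case 2: $y\ge1.8$.* The claim is equivalent to $x_c^3\,G(x)/x^3\le G(y)$. The function $G(x)/x^3=\sqrt{2/\pi}\int_0^1z^2e^{-x^2z^2/2}dz$ is decreasing and less than $0.266$. For $y\le2$ we have $x\ge0.64$, and
$$x_c^3\,G(x)/x^3<2.566\cdot0.236<0.64<G(1.8).$$
For $y\ge2$ we use $2.566\cdot0.266<0.73<G(2)$. ∎

### 5.2 Proof of Lemma 2

By compactness it suffices to work in a small closed ball in $\Omega$.

We claim that the law of each $Y_l$ has a uniformly bounded density on $\mathbb R\setminus\{0\}$. This holds for the Gaussian $Y_1$, and it passes from $Y_{l-1}$ to $X_{l-1}$. If $\alpha=0$ and $E\subset\mathbb R\setminus\{0\}$, conditioning on all summands but one gives
$$\mathbb P(Y_l\in E)\le\sum_i\mathbb P\big(X_{l-1}^{(i)}\ne0,\ Y_l\in E\big)\le C|E|/\min_i|w_{l,i}|.$$
If $\alpha>0$ there are inductively no atoms, and we condition on all summands but the one with the largest $|w_{l,i}|$. This proves the claim.

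The variable $Y_l$ is positively homogeneous in $\mathbf x$, so the event $\{0<Y_l\le\epsilon\|\mathbf x\|\}$ is independent of $\|\mathbf x\|$. Its probability is therefore at most $\mathbb P(0<Y_l\le\epsilon)/\mathbb P(\|\mathbf x\|\le1)$. Thus
$$\mathbb E\big[\|\mathbf x\|^2;\ 0<Y_l\le\epsilon\|\mathbf x\|\big]\le C\epsilon.\tag{7}$$

Fix $w$, and freeze the slope of each unit at $1$ if its pre-activation at $w$ is positive, and at $\alpha$ otherwise. The squared error becomes a polynomial in the weights, whose first two derivatives are $O(\|\mathbf x\|^2)$.

This polynomial equals the true squared error at $w$. It also does so at $w+z$, unless some unit changes slope. In that event the two differ by $O(\|\mathbf x\|^2\|z\|)$, and some unit has $0<Y_l\le C\|z\|\|\mathbf x\|$ at $w$ or at $w+z$. By (7), the expected difference is $O(\|z\|^2)$. Taylor's formula for the polynomial finishes the proof. ∎

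### 5.3 Proof of Lemma 3

There is an input at which all pre-activations of the ground truth are positive. Indeed, given such an input $y$ for a unit of layer $l-1$ (take $y=1$ for $l=1$), use $(c_1y,\dots,c_dy)$ with $c_i>0$ and $\sum_ic_iw_{l,i}^*>0$.

Near this input, and for $\operatorname{dist}(w)$ small, each top unit is linear with coefficient tensor $\rho\,\hat w_L\otimes\dots\otimes\hat w_1$. If $f(w)=0$, the two networks agree everywhere, so their tensors agree and $\operatorname{dist}(w)=0$.

After decreasing $\zeta\le\frac12$, compactness and (1) therefore give
$$\begin{gathered}\mathcal K:=\{w:\operatorname{dist}(w)\le\zeta,\ \|w_1\|=\dots=\|w_L\|\}\subset\Omega,\\ b:=\inf\{f(w):\zeta/2\le\operatorname{dist}(w)\le\zeta\}>0.\end{gathered}\tag{8}$$

Let $\operatorname{dist}(w)\le\zeta/2$ and $\mu=\min_l\|w_l\|\le2$. The rescaling that takes $w$ into $\mathcal K$ has operator norm at most $2/\mu$ and preserves $f$ and $\operatorname{dist}$. Lemma 2 then bounds $\|\nabla f(w)\|$ by $2\Lambda/\mu$, and the Taylor remainder by $4\Lambda\|z\|^2/\mu^2$ for $\|z\|\le\mu/(2\Lambda)$.

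Take $\beta\le1$. Since $\|w-u\|\le\kappa\sqrt L$, the step $z$ in (2) satisfies $\|z\|\le C\eta\mu$. For small $\eta$ it follows that $\operatorname{dist}(w+z)\le\zeta$ and
$$\mathcal L_\beta(w+z,u)-\mathcal L_\beta(w,u)\le-\Big(\frac1{\eta_t}-\frac{4\Lambda}{\mu^2}-\frac\beta2\Big)\|z\|^2\le-\|z\|^2.\tag{9}$$
Updating $u$ does not increase the Lagrangian.

Choose $U$ and $\beta_0$ so that $\operatorname{dist}(w^0)<\zeta/2$ and
$$\mathcal L_\beta(w^0,u^0)\le f(w^0)+\tfrac\beta2\|w^0\|^2<\min(b,\zeta).\tag{10}$$
By induction, $f(w^t)<b$ and $\operatorname{dist}(w^t)<\zeta/2$ for all $t$. Summing (9) gives $\sum_t\xi_t\le\zeta$. Finally, $h_t\le8\eta\le\zeta$ for small $\eta$. ∎

### 5.4 Proof of Lemma 4

Let $X_l,Y_l$ be units of the network $\hat w$, and $X_l^*,Y_l^*$ the same units of $w^*$, on the same input.

We have $\operatorname{Var}Y_l=\operatorname{Var}X_{l-1}$ and $\alpha|y-y'|\le|\sigma(y)-\sigma(y')|\le|y-y'|$. So all variances lie in $[\alpha^{2L},1]$. Centered fourth moments grow by a factor of at most $3$ from $X_{l-1}$ to $Y_l$, and at most $16$ from $Y_l$ to $X_l$. Also $|\mathbb EY_l^*|\le B(|\mathbb EY_{l-1}^*|+1)$.

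Along a subsequence, then, $\mathbb EY_l\to b_l\in[-\infty,\infty]$, and $(Y_l-\mathbb EY_l,Y_l^*)\to(V_l,V_l^*)$ in law and with second moments.

Let $\iota=\|w_l^*\|_\infty$. At most $1/\iota$ indices have $\hat w_{l,i}^2>\iota$, and their terms contribute variance at most $\iota\to0$ to $Y_l^*$. The remaining terms are independent of these, and they satisfy Lyapunov's condition jointly for $(Y_l,Y_l^*)$. Hence $V_l^*$ is a non-degenerate Gaussian, and
$$V_l=a_lV_l^*+R_l\quad\text{with $a_l$ constant and $R_l$ independent of $V_l^*$.}$$
Moreover, $X_l-\sigma(\mathbb EY_l)$ converges jointly to $\phi_l(V_l)$. Here $\phi_l(v)=\sigma(b_l+v)-\sigma(b_l)$ if $b_l$ is finite, and $\phi_l$ is linear otherwise.

Suppose that $|\operatorname{corr}(X_l,X_l^*)|\to1$. Then there are constants $c,c'$ such that, for almost every value $y$ of $R_l$,
$$\sigma(v)=c\,\phi_l(a_lv+y)+c'\quad\text{for all }v.$$
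The position of the kink forces $b_l$ to be finite and $y=-b_l$. The ratio of the two slopes forces $a_l>0$. So in the limit $(Y_l,X_l)=a_l(Y_l^*,X_l^*)$, and both correlations tend to $+1$.

Since $\operatorname{Var}(\rho X_L-X_L^*)\le kf(w)\to0$, this argument applies to $l=L$, and $\rho a_L\to1$. The identity
$$\operatorname{corr}(Y_l,Y_l^*)=\langle\hat w_l,w_l^*\rangle\operatorname{corr}(X_{l-1},X_{l-1}^*)$$
carries it down to every layer and gives $\langle\hat w_l,w_l^*\rangle\to1$. Comparing variances gives $a_L=\dots=a_1=1$, so $\rho\to1$. Every subsequence has such a further subsequence, which proves the lemma. ∎

### 5.5 Proof of Lemmas 5 and 6

Write $F=F_{\hat w_l}$, $q=q_l$ and $x=\kappa/\sqrt q$. Under $\ell_0$,
$$m_l=\frac{\kappa^2}{x^2}\int_{[0,x]}z^2\,dF(z)=\kappa^2\Big(F(x)-\frac2{x^2}\int_0^xzF(z)\,dz\Big).\tag{11}$$
Replacing $F$ by $s$ gives $m(q)$, so $|m_l-m(q)|\le2\kappa^2\zeta$.

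Under $\ell_1$, $m_l=\int\min(qz^2,\kappa\sqrt q\,z)\,dF(z)$, and the integrand is $2\kappa\sqrt q$-Lipschitz. Both $F$ and $s$ have second moment one, so $|F(z)-s(z)|\le\min(\zeta,z^{-2})$. Integration by parts gives $|m_l-m(q)|\le4\kappa\sqrt{q\zeta}$. By Section 3.2, T$\ell_1$ adds an error of at most $2\tau q/a$.

Since $m(q)/q$ is non-increasing and at most one, $q\mapsto q+c_t-h_tm(q)$ is non-decreasing. It therefore commutes with sorting. If errors lying in an interval are added to the entries of a vector, its order statistics change by amounts in the same interval. Applying this to (4) and taking differences gives the second inequality in (6). The first follows because $m$ is bounded in the relevant range. This proves Lemma 5.

For Lemma 6, we show by induction that
$$D^t\le\max\big(D^{t_0}-v(H_t-H_{t_0}),\,b_1+\delta\big)+\sum_{t_0\le i<t}\xi_i.$$
The right side is at most $b_2$. If $D^t<b_1$, then $D^{t+1}\le b_1+\delta$. Otherwise $D^t\in[b_1,b_2]$, and the drift hypothesis gives the bound at $t+1$. ∎

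### 5.6 Proof of Lemma 7

We have $2\le j\le L-1$, $p_L\le2$ and $m(p_L)\le p_L$. Put $V=p_j-p_L$ and $D=p_1-p_j$.

*Step 1: $p_j$ stays bounded.* From $p_j^jp_L^{L-j}\le2$ we get $m(p_L)\le2p_j^{-j/(L-j)}$. The exponent $j/(L-j)$ exceeds $\frac12$, whereas $m(q)\sim cq^{-1/2}$ as $q\to\infty$.

Hence there is $Q_0\ge p_1^0$ such that $m(p_j)-m(p_L)\ge c$ whenever $V\in[Q_0,Q_0+1]$. By (6) and Lemma 6, $V^t\le Q_0+1$ for all $t$. Thus $p_j^t\le Q:=Q_0+3$.

*Step 2: $p_1$ becomes and stays large.* Let $x=\kappa/\sqrt{p_1}$ and $y=\kappa/\sqrt{p_j}$. Since $p_1^{j-1}p_j^{L-j+1}\ge1-\delta$ and $j-1\le L/3$, we have $p_1p_j^2\ge1-\delta$. Therefore
$$xy^2\le\kappa^3/\sqrt{1-\delta},\qquad y/x\ge\sqrt{1+D/Q}.$$

Fix $\kappa'\in(\kappa,x_c)$, and put $\vartheta=1+c\min(D,1)$ with $c$ small. Then $\vartheta x\le y$ and $\vartheta xy^2\le\kappa'^3$, so also $\vartheta x\le\kappa'$. By (5), $M(y)\ge M(\vartheta x)$. Since $M'$ is bounded below by a positive constant on $[0,\kappa']$,
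$$m(p_j)-m(p_1)\ge\kappa^2\big(M(\vartheta x)-M(x)\big)\ge\frac{c\min(D,1)}{\sqrt{D+Q}}\ge c\min(D,D^{-1/2}).\tag{12}$$

Let $R=2(16/\epsilon)^{L-1}$. Suppose that $D\ge b$ at some time, where $C_0\delta\le b\le R$. For large $C_0$ and small $\epsilon_0$, the right side of (12) exceeds $2\delta$ on $[b/2,3b]$.

Apply Lemma 6 to $-D$ on $[-3b,-b/2]$, with $v=c\min(b,b^{-1/2})$. After a further time $C(1+b^{3/2})$ we have $D\ge2b$ permanently. Starting from $b=C_0\delta$ and doubling, we obtain $D^t\ge R$ whenever $H_t\ge C(R^{3/2}+\log(1/\delta))$.

*Step 3: $p_j$ becomes and stays small.* From then on, $p_1p_L^{L-1}\le2$ gives $p_L\le\epsilon/16$.

If $V\ge\epsilon/2$, then $p_j\in[\epsilon/2,Q]$. Since $m$ is unimodal and $m(q)\sim q$ at zero, $m(p_j)\ge\epsilon/4$. So Lemma 6 applies to $V$ on $[\epsilon/2,\infty)$ with $v=\epsilon/8$. After a further time $8Q/\epsilon$, we have permanently
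$$p_j\le\epsilon/2+2\delta+\epsilon/16\le\epsilon.\qquad∎$$

### 5.7 Proof of Theorem 1

Write $w_l^*=g/\|g\|$ with $g$ standard Gaussian. Kolmogorov's theorem and $\|g\|^2/d=1+O_P(d^{-1/2})$ give $K(w_l^*)=O_P(d^{-1/2})$. With probability tending to one, the hypotheses of Lemma 3 hold, the numbers $|w_{l,i}^*|$ are distinct, and $\|w_l^*\|_\infty\le2\sqrt{\log d/d}$.

Lemma 3 gives (a). Apply it with $\zeta\le1/d$ so small that $\sup|F_{\hat w_l^t}-F_{w_l^*}|\le1/d$, and shrink $U$ so that $|q_l^0-r_l^2|\le1/d$. By Lemma 5, the runs are $\delta$-accurate with $\delta=B/\sqrt d$, outside an event whose probability is arbitrarily small when $B$ is large.

We next obtain the gap $p_1-p_j\ge C_0\delta$ required by Lemma 7. If $\max_lr_l$ is attained at most $L/3$ times, it is present at $t=0$.

Suppose instead that $r=(1,\dots,1)$. We show that the random differences between the filters open the gap. Let $\nu=-m'(1)$, which is positive because $\kappa<x_c$, and let $\chi(y)=y\mathbf 1\{y\le\kappa^2\}$. By (11),
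$$m_l=\frac1d\sum_i\chi\Big(\frac{q_l\,g_i^2}{\|g\|^2/d}\Big)+O(1/d).$$

The functions $z\mapsto\chi(qz^2)$ are uniformly bounded and have uniformly bounded variation, so they form a Donsker class [11, Chapter 19]. They have Gaussian mean $m(q)$ and are $L^2$-continuous in $q$. Asymptotic equicontinuity and Taylor's formula give, uniformly in $|q_l-1|\le d^{-1/3}$,
$$m_l=m(1)-\nu\big(q_l-1-\gamma_l/\sqrt d\big)+o_P(d^{-1/2}),$$
where
$$\gamma_l=\frac1{\nu\sqrt d}\sum_i\big[\chi(g_i^2)-m(1)+\nu(g_i^2-1)\big].$$
The $\gamma_l$ converge in law to independent Gaussians, which are non-degenerate because $\chi$ is not affine.

For $l\ne l'$, put $y^t=\sqrt d\,(q_l^t-q_{l'}^t)-(\gamma_l-\gamma_{l'})$. While all $q_l$ lie in the window above, (4) gives
$$y^{t+1}=(1+\nu h_t)y^t+h_t\,o_P(1)+O(\sqrt d\,\xi_t).$$
Fix $T$. Since $h_t$ and $\sum_t\xi_t$ are at most $1/d$, iterating this yields, for $H_t\le T+1$,
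$$\sqrt d\,|q_l^t-q_{l'}^t|=(e^{\nu H_t}-1)\,|\gamma_l-\gamma_{l'}|+o_P(1).$$
Together with $|\rho-1|\le1/d$, the same estimate shows inductively that the window is not left. If $T$ is large, then with probability arbitrarily close to one all gaps exceed $C_0B/\sqrt d$ when $H_t$ first reaches $T$. We restart the clock there.

Now apply Lemma 7 with $\epsilon=\kappa^2/(16\log d)$. For large $d$ we have $\delta\le\epsilon^L$, and the total time is less than $(\log d)^{2L}$. At every later iteration, $L-j+1\ge2L/3$ layers have $q_l\le\epsilon$. For these layers,
$$\|w_l^t\|_\infty\le\sqrt\epsilon\cdot3\sqrt{\log d/d}=\tfrac34\tau,$$
so $u_l^t=0$. The excluded probabilities were arbitrarily small, which proves (b). ∎

### 5.8 Proof of Theorem 2

Let $p_1^\circ\ge\dots\ge p_L^\circ$ be the sorted $r_l^2$. The function $m$ is strictly increasing on $[0,Q]$ for some $Q>p_1^\circ$. Under $\ell_0$ take $Q=\kappa^2/x_c^2$, and otherwise take $Q=p_1^\circ+1$.

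Fix $0<\gamma<(Q-p_1^\circ)/3$, and let
$$2v=\min_{0\le q\le Q-\gamma}\big(m(q+\gamma)-m(q)\big)>0.$$
Fix $\delta<\min(v,\gamma/4,\gamma/Q)$. As in Section 5.7, with probability tending to one, small runs satisfy (a), are $\delta$-accurate below $Q$, and have $|p_i^0-p_i^\circ|\le\delta$.

Let $t_1$ be the first iteration with $p_1>Q$. Lemma 6 on $[\gamma,\infty)$ gives, for all $i$ and $t\le t_1$,
$$p_1^t-p_i^t\le\max(p_1^0-p_i^0-vH_t,\ \gamma)+2\delta.$$
If $t_1$ were finite, this would give $p_i^{t_1}\ge p_i^\circ+\gamma$ for every $i$. Then $\prod_ip_i^{t_1}\ge1+\gamma/Q>1+\delta$, a contradiction.

So $p_1^t-p_L^t\le2\gamma$ whenever $H_t\ge Q/v$. Since the product is within $\delta$ of one, $|q_l^t-1|\le3\gamma$ for all $l$. The sparsity of $u_l^t$ is $F_{\hat w_l^t}(\kappa/\sqrt{q_l^t})$, and $\operatorname{dist}(w^t)$ and $K(\hat w_l^t)$ are arbitrarily small. Taking $\gamma$ small finishes the proof. ∎

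### 5.9 Proof of Theorem 3

If unit vectors satisfy $\|v-v'\|\le\zeta$, then at most a fraction $\zeta^{2/3}$ of the indices have $\sqrt d\,|v_i-v_i'|>\zeta^{2/3}$. Since $s$ is $1$-Lipschitz, $K(v')\le K(v)+2\zeta^{2/3}$. Thus any fixed accuracy $\delta$ follows, for large $d$, from the conclusion of Lemma 3 with a fixed $\zeta\le\frac12$.

Each sum $\sum_iw_{l,i}^*$ has variance one, so all are bounded by some $B$ with probability at least $1-\epsilon/2$. Suppose this holds, and also $\|w_l^*\|_\infty\le2\sqrt{\log d/d}$.

As $\alpha>0$, the inclusion in (8) holds without decreasing $\zeta$. By Lemma 4, $b$ is bounded below independently of $w^*$ and of large $d$. By (10), $\beta_0$ can then be chosen independently of both. Section 5.8 now gives (a).

For (b), fix a large $x_0$ and apply Lemma 7 with $\kappa^2/x_0^2$ in place of $\epsilon$. After a time independent of $d$, at least $2L/3$ layers have $\kappa/\sqrt{q_l}\ge x_0$. Their sparsity is at least $s(x_0)-K(\hat w_l)$, and as in (11),
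$$\|u_l\|^2/q_l\le1-G(x_0)+2x_0^2K(\hat w_l).$$
Finally, $\operatorname{Var}N(\mathbf x;u)\le\prod_l\|u_l\|^2=\rho^2\prod_l(\|u_l\|^2/q_l)$, and every factor of the last product is at most one. Choose $x_0$ large and then $\zeta$ small. ∎

### 5.10 Proof of the Corollaries

For Corollary 1, fix $1<Q<(x_c/\kappa)^6$. As before, small runs are $\delta$-accurate for any fixed $\delta$. Hence $D=p_1-p_2=p_1-1/p_1+O(\delta)$.

Let $x=\kappa/\sqrt{p_1}$ and $y=\kappa/\sqrt{p_2}$. While $D\le Q-1/Q$, we have $xy^2\le\kappa^3\sqrt Q+O(\delta)<x_c^3$, so (12) holds with $j=2$. Since $D^0$ is bounded away from zero, Lemma 6 applied to $-D$ gives $D\ge Q-1/Q-2\delta$ permanently after a bounded time. Then $y\ge\kappa\sqrt Q-O(\delta)$. Take $Q$ close to $(x_c/\kappa)^6$ and $\delta$ small.

For Corollary 2, note that $\min_u\mathcal L_\beta=f(w)+\lambda\sum_i\min(w_i^2/\tau^2,1)$. Put $x_l=\tau\sqrt{d_l}/\|w_l\|$. Up to an error $\lambda d_lK(\hat w_l)$, block $l$ contributes $\lambda d_l\Psi(\log x_l)$, where
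$$\Psi(y)=\mathbb E\min(Z^2e^{-2y},1),\qquad\Psi'(y)=-2M(e^y).$$
By Lemma 1, $\Psi''<0$ for $y<\log x_c$, and $(x_c-\epsilon)e^{\epsilon/2}<x_c$. So the average change under the two rescalings is at most $-\lambda\sum_ld_l\,(c_\epsilon-2K(\hat w_l))$, with $c_\epsilon>0$. Take $c=c_\epsilon/3$. ∎

## 6 Numerical Values

The table evaluates the formulas above for a start at the ground truth with $L\ge3$. We have not run training experiments.

| $\kappa$ | Initial sparsity | $M(\kappa)$ | $\ell_0$ | $\ell_1$ and T$\ell_1$ |
|---|---|---|---|---|
| 0.5 | 38.3% | 0.123 | collapse | even |
| 1 | 68.3% | 0.199 | collapse | even |
| $x_c\approx1.369$ | 82.9% | 0.214 | critical | even |
| 2 | 95.4% | 0.185 | even | even |

For two layers and $\kappa\le1$, Corollary 1 drives one layer beyond $98.9\%$ sparsity.

The two $\ell_0$ experiments in [2] report sparsities of $86.89\%$ and $93.70\%$, both above $s_c$. They use VGG-16 and ResNet18, which our theorems do not cover, so they are not a test of the transition.

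## 7 Conclusion

RVSM does not sparsify the layers of a deep no-overlap network independently, and its three penalties are not interchangeable. The $\ell_1$ and T$\ell_1$ penalties equalize the layers. The $\ell_0$ penalty does so above $82.9\%$ sparsity. Below that level it erases most layers, and the training loss gives no warning.

Our analysis concerns the population loss and starts near a trained network. For the plain ReLU, the bound on $\beta$ depends on the ground truth. Removing this dependence, and treating random initialization and normalization layers, remain open.
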